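# On the uniform error of the plug-in estimator for non-commutative convolutions of growing order

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the estimation of the $m$-fold convolution of an arbitrary law on a monoid, commutative or not, from $n\ge m$ i.i.d. observations. The error is measured uniformly over a nontrivial class of sets that is stable under left and right translations and has Vapnik–Chervonenkis (VC) dimension $V$. We show that the minimax risk is of order $\min(1,\sqrt{Vm/n})$, with absolute constants, and that the $m$-fold convolution of the empirical measure attains it. For fixed $V$, a Gaussian approximation holds whenever $m=o(n)$. The main step is a deterministic inequality. Drawing $m$ items out of $n$ with or without replacement changes the probability of an event by $O(Vm/n)$, provided that every split of the sample into past and future gives a matrix whose rows and columns have VC dimension at most $V$. For functions computed in one pass with $S$ bits of memory the bound is $100\,Sm/n$, which removes a logarithmic factor from a theorem of Dinur. Applications include ruin probabilities and products of random matrices.

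**Keywords** Convolution powers · Plug-in estimator · Minimax risk · VC classes · Sampling without replacement · Ruin probability.

**Mathematics Subject Classification** 62G05, 62G09, 60B15, 60E15.

## 1 Problem statement

Let $E$ be a measurable monoid, that is, a measurable space with a measurable associative product and a unit $e$. We observe i.i.d. random variables $Z_1,\dots,Z_n$ with unknown law $P$ on $E$. For an integer $m\le n$, which may grow with $n$, the target is

$$P^{\star m}(C)=\mathbb P(Z_1Z_2\cdots Z_m\in C).\tag{1}$$

Its plug-in estimator is $P_n^{\star m}$, where $P_n$ is the empirical measure. More generally, for a bounded measurable function $h$ on $E^m$, the quantity $G(h)=\mathbb E h(Z_1,\dots,Z_m)$ has two natural estimators:

$$\hat G(h)=\frac1{n^m}\sum_{i_1,\dots,i_m}h(Z_{i_1},\dots,Z_{i_m}),\qquad 
\tilde G(h)=\frac{(n-m)!}{n!}\sum_{i_1,\dots,i_m\ \mathrm{distinct}}h(Z_{i_1},\dots,Z_{i_m}).$$

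The first is the plug-in estimator. The second is the U-statistic on which the method of Frees (1994) is built.

For real sums with $m$ fixed, smoothed versions have been studied by Frees (1994), Saavedra and Cao (2000), Schick and Wefelmeyer (2004), Giné and Mason (2007) and Chesneau *et al.* (2013). Pitts (1994) treats compound laws, and Lauer (2017) treats risk measures of growing sums under moment conditions. Our starting point is the preprint of Chesneau and Navarro. They bound the mean integrated squared error of a plug-in density estimator, with a constant exponential in $m$. Their simulations show that the U-statistic is often more accurate but soon becomes too costly, and they propose the multivariate case for further study.

This raises two questions. How large can $m$ be when nothing is assumed on $P$? And does the plug-in estimator lose anything against the U-statistic?

The U-statistic is consistent for $m=o(n)$, a fact that underlies subsampling (Politis and Romano 1994). The plug-in estimator reuses observations, and the general comparison between the two is

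$$|\hat G(h)-\tilde G(h)|\le \frac{m(m-1)}{2n},\qquad 0\le h\le1\tag{2}$$

(Freedman 1977). This requires $m=o(\sqrt n)$, and the indicator of a tie shows that the restriction cannot be dropped for all $h$. Bickel *et al.* (1997) go further by assuming that ties have little effect on the statistic.

We prove a bound of order $m/n$ under a combinatorial condition on $h$ alone. It needs neither symmetry of $h$ nor any property of $P$. We deduce that the plug-in estimator of (1) is minimax up to an absolute constant, for all $m\le n$ and on every monoid, when the loss is the uniform distance over a translation-stable VC class.

Section 2 states the comparison inequalities, and Section 3 derives the risk bounds and the Gaussian approximation. Sections 4 and 5 treat ruin probabilities and random matrices. All proofs are collected in Section 6.

## 2 Two general results

In this section $E$ is any set and $Z_1,\dots,Z_n$ are arbitrary points of $E$. Throughout the paper, $K$ denotes an absolute constant whose value may change, and $V\ge1$.

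For $1\le t<m$, regard $h$ as a matrix. Its *rows at the cut $t$* are the functions $h(z_1,\dots,z_t,\cdot)$, and its *columns* are the functions $h(\cdot,z_{t+1},\dots,z_m)$. We say that $h:E^m\to\{0,1\}$ has *cut dimension at most $V$* if, at every cut, the family of rows and the family of columns both have VC dimension at most $V$. For a single cut, Kremer *et al.* (1999) related this kind of dimension to one-way communication complexity.

**Theorem 1** *Let $1\le m\le n$, and let $h:E^m\to\{0,1\}$ have cut dimension at most $V$. Then, for all $Z_1,\dots,Z_n\in E$,*

$$|\hat G(h)-\tilde G(h)|\le KV\frac mn .$$

Bounds of order $m/n$ are classical for populations with a bounded number of distinct values (Diaconis and Freedman 1980). For sums in $\mathbb R^d$, a close analogue is the compound Poisson approximation of Zaitsev (1989), whose error is $c(d)p$ when each summand is nonzero with probability at most $p$; see also Götze and Zaitsev (2018). That theory relies on characteristic functions, and hence on commutativity.

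Without commutativity, each of the roughly $m^2$ pairs of positions at which a tie can occur has its own effect. Our proof spreads this effect over the cuts that separate the pair. Hardy's inequality and a chaining argument then bound the total charge on each of the $m-1$ cuts.

The next theorem puts no condition on the columns, but requires finitely many rows.

**Theorem 2** *Let $1\le m\le n$ and $S\ge1$. Suppose that $h:E^m\to[0,1]$ has at most $2^S$ distinct rows at every cut. Then, for all $Z_1,\dots,Z_n\in E$,*

$$|\hat G(h)-\tilde G(h)|\le 100\,S\frac mn .$$

The assumption holds if $h$ is computed in one pass with $S$ bits of memory. Inequalities of this type are known in cryptography as streaming switching lemmas. Jaeger and Tessaro (2019) obtained the order $\sqrt{Sm/n}$ under a combinatorial conjecture, and Dinur (2020) proved the order $Sm(\ln m)/n$. Our proof combines the averaging over cuts with the Hellinger distance method of Bar-Yossef *et al.* (2004).

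The order $m/n$ is optimal in both theorems for all $2\le m\le n$. Indeed, mark $k=\lfloor n/m\rfloor$ of $n$ distinct points, and let $h$ indicate that no marked point is drawn. Then $V=S=1$, $\hat G(h)\ge1/4$ and

$$\frac{\tilde G(h)}{\hat G(h)}=\prod_{j=0}^{m-1}\Big(1-\frac{jk}{(n-k)(n-j)}\Big)\le \exp\Big(-\frac m{8n}\Big).$$

We do not claim that the dependence on $V$ or $S$ is optimal. Linearity in $V$ suffices for the sharp rate in the next section.

## 3 Risk of the plug-in estimator

From now on the $Z_i$ are i.i.d. with law $P$. To make suprema measurable, all classes are assumed to be image admissible Suslin, as they are in our examples.

**Theorem 3** *Let $\mathcal H$ be a class of $\{0,1\}$-valued functions on $E^m$ with VC dimension at most $V$, each having cut dimension at most $V$. Then, for every $P$, $m\le n$ and $x>0$,*

$$\mathbb P\Big(\sup_{h\in\mathcal H}|\hat G(h)-G(h)|>K\sqrt{\frac{(V+x)m}{n}}\Big)\le \exp(-x).$$

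Now let $E$ be a monoid. A class $\mathcal C$ of measurable sets is *stable* if $\{z: azb\in C\}\in\mathcal C$ for all $C\in\mathcal C$ and $a,b\in E$. It is *nontrivial* if it contains a set other than $\emptyset$ and $E$. Write $\|\nu\|_{\mathcal C}=\sup_{C\in\mathcal C}|\nu(C)|$.

**Theorem 4** *Let $\mathcal C$ be a nontrivial stable class with VC dimension $V$ in a measurable monoid. Then, for all $m\le n$,*

$$\frac1K\min\Big(1,\sqrt{\frac{Vm}n}\Big)\le\inf_{\hat Q}\sup_P\mathbb E\|\hat Q-P^{\star m}\|_{\mathcal C}\le\sup_P\mathbb E\|P_n^{\star m}-P^{\star m}\|_{\mathcal C}\le K\min\Big(1,\sqrt{\frac{Vm}n}\Big),$$

*where the infimum is over all estimators and the suprema are over all laws on $E$.*

The lower bound holds for each class separately. Thus, for a stable VC class, uniformly consistent estimation is possible exactly when $Vm=o(n)$, and the plug-in estimator then achieves it.

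To describe the fluctuations, set

$$\psi_h(z)=\frac1{\sqrt m}\sum_{j=1}^m\big(\mathbb E[h(Z_1,\dots,Z_m)\mid Z_j=z]-G(h)\big).$$

**Theorem 5** *Fix $V$. Let $E$, $P$, $m$ and $\mathcal H$ depend on $n$ in any way such that the assumptions of Theorem 3 hold and $m/n\to0$. Let $\mathbb B_n$ be the centered Gaussian process on $\mathcal H$ with covariance $\int\psi_h\psi_{h'}\,dP$. Then the bounded Lipschitz distance in $\ell^\infty(\mathcal H)$ between $\sqrt{n/m}\,(\hat G-G)$ and $\mathbb B_n$ tends to zero.*

The law of the statistic need not converge, and no moment of $P$ is required.

## 4 Application I: aggregate claims and ruin

Let $\phi_k:\mathbb R\times E\to\mathbb R$ be measurable functions that are continuous and nondecreasing in their first argument, and let $c_k\in[-\infty,\infty)$. Define

$$R_0=u,\qquad R_k=\phi_k(R_{k-1},z_k),\qquad h_u(z_1,\dots,z_m)=\mathbf 1\{R_k\ge c_k\text{ for }1\le k\le m\}.$$

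This covers the following cases.

- With $\phi_k(r,z)=r-z$, $c_m=0$ and all other $c_k=-\infty$, the function $u\mapsto G(h_u)$ is the distribution function of $Z_1+\dots+Z_m$.
- With $\phi_k(r,z)=r-a_kz$ instead, it is the distribution function of a weighted sum.
- With $z=(a,b)$, $a\ge0$, $\phi_k(r,z)=ar+b$ and $c_k=0$, it is the probability that an insurer with capital $u$ survives $m$ periods. The return $a$ and the net income $b$ of a period may have any joint law.

**Proposition 1** *Let $\Delta=\sup_u|\hat G(h_u)-G(h_u)|$.*

*(i) For every $P$, $m\le n$ and $x>0$,*

$$\mathbb P(\Delta>x+Km/n)\le 2\exp(1-2\lfloor n/m\rfloor x^2).$$

*(ii) If $m/n\to0$, with $P$, $\phi_k$ and $c_k$ allowed to depend on $n$, then for every $x>0$,*

$$\limsup_{n\to\infty}\mathbb P\big(\sqrt{n/m}\,\Delta>x\big)\le2\sum_{k\ge1}(-1)^{k-1}\exp(-2k^2x^2).$$

*(iii) In the case of the sum $Z_1+\dots+Z_m$, if $P$ has no atom and $m/n\to0$, then $\liminf_n\sqrt{n/m}\,\mathbb E\Delta\ge1/20$.*

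By (ii), the Kolmogorov band for sample size $n/m$ is asymptotically valid for the whole ruin curve, uniformly over all laws. By (iii), for sums the rate is exact at every continuous law.

## 5 Application II: products of random matrices

Let $E$ be the monoid of real $d\times d$ matrices. For $D\ge1$, let $\mathcal C_D$ consist of the sets $\{q>0\}$, where $q$ is a polynomial of degree at most $D$ in the entries. Let $|\cdot|_F$ be the Frobenius norm.

**Proposition 2** *Theorem 4 holds for $\mathcal C_D$ with $V=\binom{d^2+D}{D}$. Moreover, for every $P$, $m\le n$ and $x>0$,*

$$\mathbb P\Big(\sup_u\big|(P_n^{\star m}-P^{\star m})\{z:|z|_F\le u\}\big|>x+Kd^2\frac mn\Big)\le2\exp(1-2\lfloor n/m\rfloor x^2).$$

This gives a confidence band for the law of the finite-time Lyapunov exponent $m^{-1}\ln|Z_1\cdots Z_m|_F$, without invertibility, irreducibility or moment assumptions.

## Conclusion and perspectives

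On stable VC classes, convolving the empirical measure is rate optimal for every order $m\le n$, whether or not the product is commutative. Three questions remain open here. The first is the exact dependence on $V$ and $S$ in Theorems 1 and 2. The second is a usable numerical value of $K$ in Proposition 1. The third is the treatment of noisy observations, which our arguments do not cover.

## 6 Proofs

We write $[n]=\{1,\dots,n\}$, $\mu$ for the uniform law on $[n]$, and $\nu g=\int g\,d\nu$. The $\varepsilon_i$ are independent uniform signs, independent of the other variables. We use the following standard facts; see Dudley (1978) and Haussler (1995) for (F1), and Boucheron *et al.* (2013) for the others.

**(F1)** A $\{0,1\}$-valued class of VC dimension at most $V$ has an $\eta$-net in $\mathbb L_2(\nu)$ of size at most $(2/\eta)^{KV}$, for every probability $\nu$ and $0<\eta\le1$.

**(F2)** If a set of vectors of Euclidean norm at most $\Sigma$ has covering numbers $\mathcal N(\eta)$, then $\mathbb E\sup_a|\sum_i\varepsilon_ia_i|\le K\int_0^\Sigma\sqrt{\ln(2\mathcal N(\eta))}\,d\eta$.

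**(F3)** Consider $L\ge2$ sums, each of variance at most $\sigma^2$ and made of independent centered terms bounded by $b$. Their largest absolute value has mean at most $K(\sigma\sqrt{\ln L}+b\ln L)$.

**(F4)** For independent processes $a_i(f)$ bounded by $b$, symmetrization and contraction give

$$\mathbb E\sup_f\sum_ia_i(f)^2\le\sup_f\sum_i\mathbb Ea_i(f)^2+8b\,\mathbb E\sup_f\Big|\sum_i\varepsilon_ia_i(f)\Big|.$$

We first define the weights used to average over cuts. The cut $t$ lies between positions $t$ and $t+1$. Put $d_t(i)=t+1-i$ if $i\le t$, and $d_t(i)=i-t$ otherwise. For $i\ne j$, let $t\mapsto\omega^t_{ij}$ be the uniform probability on the cuts that separate $i$ from $j$ and satisfy $d_t(j)\le d_t(i)$. There are $\lceil|i-j|/2\rceil$ such cuts, and each has $d_t(i)\le|i-j|$. Hence

$$\sum_t\omega_{ij}^t=1,\qquad 0\le\omega^t_{ij}\le\frac2{d_t(i)}\mathbf 1\{d_t(j)\le d_t(i)\}.\tag{3}$$

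The first lemma is a form of Hardy's inequality.

**Lemma 1** *Let $J\subset\{t+1,\dots,m\}$ and $M=\max_{k\ge1}|J\cap(t,t+k]|/k$. The matrix $(\omega^t_{ij})_{i\le t,\,j\in J}$ has row sums at most $2M$ and Euclidean operator norm at most $5\sqrt M$.*

**Proof of Lemma 1.** The bound on the row sums follows from (3). Let $J'=J-t$. Abel summation gives

$$\sum_{l\in J',\,l\le k}l^{-1/2}\le M\sum_{l\le k}l^{-1/2}\le2M\sqrt k.$$

By the Cauchy–Schwarz inequality,

$$\sum_{k\ge1}\Big(\frac2k\sum_{l\in J',\,l\le k}|a_l|\Big)^2\le8M\sum_la_l^2\,l^{1/2}\sum_{k\ge l}k^{-3/2}\le24M\sum_la_l^2.$$

Together with (3), this bounds the operator norm. □

The second lemma is a variant of the comparison theorem of Hoeffding (1963), with a different function at each position. We include a proof for completeness.

**Lemma 2** *Let $\Omega$ have $N\ge2$ elements. Let $g_1,\dots,g_k$, with $k\le N$, map $\Omega$ to a normed space and have mean zero. If the $X_i$ are drawn from $\Omega$ without replacement and the $X_i'$ with replacement, then*

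$$\mathbb E\Big\|\sum_ig_i(X_i)\Big\|\le2\,\mathbb E\Big\|\sum_ig_i(X'_i)\Big\|.$$

**Proof of Lemma 2.** By adding zero functions, assume that $k=N$. Draw $X'$. For each value that occurs, select uniformly one index $i$ carrying it, and put $X_i=X_i'$. Assign the unused values to the remaining indices by a uniform bijection.

The joint law is invariant under relabelling of the indices and of the values. So $X$ is a uniform bijection. Given $X$, the variable $X'_i$ equals $X_i$ with probability $p=1-(1-1/N)^N$, and is otherwise uniform on the other values. Therefore

$$\mathbb E[g_i(X_i')\mid X]=\Big(p-\frac{1-p}{N-1}\Big)g_i(X_i)=\big(1-(1-1/N)^{N-1}\big)g_i(X_i).$$

The factor is at least $1/2$, and Jensen's inequality concludes. □

For the third lemma, let $I$ and $J$ be finite sets, $(\gamma_{ij})_{i\in I,j\in J}$ a real matrix, and $Y$ uniform on $[n]^J$. For a function $g$ on $[n]^J$ and $x\in[n]$, put

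$$b_{j,g}(x)=\mathbb E[g(Y)\mid Y_j=x]-\mathbb Eg(Y),\qquad u_{i,g}=\sum_{j\in J}\gamma_{ij}b_{j,g}.\tag{4}$$

**Lemma 3** *Suppose that the matrix $(|\gamma_{ij}|)$ has row sums and operator norm at most $1$. Let $\mathcal F$ be a class of $\{0,1\}$-valued functions on $[n]^J$. Suppose that both $\mathcal F$ and the dual class $\{f\mapsto f(y):y\in[n]^J\}$ have VC dimension at most $V$. If the $X_i'$ are i.i.d. with a law $\mu'\le2\mu$, then*

$$\mathbb E\sup_{f\in\mathcal F}\Big|\sum_{i\in I}\varepsilon_iu_{i,f}(X_i')\Big|\le KV.$$

**Proof of Lemma 3.** Write $U_i(g)=u_{i,g}(X'_i)$ and $\|g\|^2=\mathbb Eg(Y)^2$.

*Step 1: variances.* The variables $b_{j,g}(Y_j)$ are the projections of $g(Y)$ on mutually orthogonal subspaces, so $\sum_j\mu b_{j,g}^2\le\|g\|^2$. Applying the operator norm bound at each $x$ gives

$$\sum_i\mathbb EU_i(g)^2\le2\|g\|^2.\tag{5}$$

*Step 2: an envelope.* Let $\beta_j=\max_{f\in\mathcal F}|b_{j,f}|\le1$. We claim that $\sum_j\mu\beta_j^2\le KV$.

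Take independent uniform variables $Y_j^+,Y_j^-$, and realize $Y$ as $Y_j=Y_j^{\varepsilon_j}$. Choose $f_j\in\mathcal F$, as a function of $(Y_j^+,Y_j^-)$ only, to maximize $|b_{j,f}(Y_j^+)-b_{j,f}(Y_j^-)|$. Let $\delta_j$ be the corresponding signed difference. Then $\mathbb E[\varepsilon_jf_j(Y)\mid Y_j^+,Y_j^-]=\delta_j/2$, and so

$$\frac12\sum_j\mathbb E\delta_j^2=\mathbb E\sum_j\varepsilon_j\delta_jf_j(Y)\le\mathbb E\sup_y\sum_j\varepsilon_j\delta_jf_j(y)\le K\sqrt V\Big(\sum_j\mathbb E\delta_j^2\Big)^{1/2}.$$

For the last inequality, condition on all the $Y_j^\pm$. Then apply (F1) and (F2) to the functions $j\mapsto f_j(y)$, which form a class of VC dimension at most $V$, with weights proportional to $\delta_j^2$.

It follows that $\sum_j\mathbb E\delta_j^2\le KV$. Since $\mu b_{j,f}=0$, we have $\beta_j(Y_j^+)\le\mathbb E[|\delta_j|\mid Y_j^+]$, and the claim follows.

Consequently, the variables $W_i=\sum_j|\gamma_{ij}|\beta_j(X_i')$ satisfy

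$$\max_{f\in\mathcal F}|U_i(f)|\le W_i\le1,\qquad\sum_i\mathbb EW_i^2\le KV.\tag{6}$$

*Step 3: chaining.* We truncate at a level that changes along the chain, in the spirit of Ossiander (1987). Put $f_{(0)}=0$. For $\ell\ge1$, let $f_{(\ell)}$ be a nearest point to $f$ in a $2^{-\ell}$-net of $\mathcal F$ for $\|\cdot\|$, of size at most $2^{KV\ell}$. Let $I_\ell=\{i:2^{-\ell-1}<W_i\le2^{-\ell}\}$. Then

$$U_i(f)=\sum_{\ell\ge1}U_i(f_{(\ell)}-f_{(\ell-1)})\mathbf 1\{W_i\le2^{-\ell}\}+\sum_{\ell\ge0}U_i(f-f_{(\ell)})\mathbf 1\{i\in I_\ell\}.\tag{7}$$

Indeed, the right side telescopes if $W_i>0$, and all terms vanish if $W_i=0$.

Multiply (7) by $\varepsilon_i$ and sum over $i$. At level $\ell$ of the first series there are at most $2^{KV\ell}$ different sums. Their terms are bounded by $2^{1-\ell}$, and their variances are at most $18\cdot4^{-\ell}$ by (5). By (F3), the first series contributes at most $\sum_\ell KV\ell2^{-\ell}\le KV$.

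*Step 4: the second series.* Fix $\ell\ge0$ and put

$$N=|I_\ell|,\qquad\Sigma^2=\sup_f\sum_{i\in I_\ell}U_i(f-f_{(\ell)})^2,\qquad q=\frac1V\,\mathbb E\sup_f\Big|\sum_{i\in I_\ell}\varepsilon_iU_i(f-f_{(\ell)})\Big|.$$

By (6), (5) and (F4),

$$\mathbb EN\le KV4^\ell,\qquad\mathbb E\Sigma^2\le2\cdot4^{-\ell}+16\cdot2^{-\ell}Vq\le KV2^{-\ell}(1+q).\tag{8}$$

Condition on $X'$ and suppose that $N\ge1$. By (4) and the bound on the row sums, there are probabilities $\nu_i$ on $[n]^J$ such that $|U_i(g)|\le2\nu_i|g|$ for all $g$. If $\nu$ is their average over $I_\ell$, then $\sum_{i\in I_\ell}U_i(g)^2\le4N\,\nu g^2$.

Apply (F1) to both $f$ and $f_{(\ell)}$. For $\eta\le2\sqrt N$, the vectors $(U_i(f-f_{(\ell)}))_{i\in I_\ell}$ then have covering numbers at most $(8\sqrt N/\eta)^{KV}$. Also $\Sigma\le2\sqrt N$. Using (F2), the bound $\sqrt{\ln y}\le Ky^{1/4}$ and Hölder's inequality, we get

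$$Vq\le K\sqrt V\,\mathbb E\big(\Sigma^{3/4}N^{1/8}\big)\le K\sqrt V(\mathbb E\Sigma^2)^{3/8}(\mathbb EN)^{1/8}.$$

By (8), this means $q\le K2^{-\ell/8}(1+q)^{3/8}$. As $q$ is finite, we first obtain $q\le K$, and then $q\le K2^{-\ell/8}$. Summing over $\ell$ finishes the proof. □

**Proof of Theorem 1.** Composing $h$ with the map $i\mapsto Z_i$ does not increase the cut dimension. So we may take $E=[n]$ and $Z_i=i$. We may also assume that $m\ge2$ and $n\ge4m$, since the result is otherwise trivial.

*Step 1: interpolation.* For $A\subset[m]$, let $X=X^A$ be the following random vector. Its coordinates in $A$ are drawn without replacement. The others are i.i.d. uniform, independently of those in $A$. Put $\Phi(A)=\mathbb Eh(X^A)$.

Let $\varphi(\theta)=\mathbb E\Phi(A)$, where $A$ contains each position independently with probability $\theta$. Then $\varphi$ is a polynomial, $\varphi(0)=\hat G(h)$ and $\varphi(1)=\tilde G(h)$. For $0<\theta<1$,

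$$\varphi'(\theta)=\sum_j\mathbb E\big[\Phi(A\cup\{j\})-\Phi(A\setminus\{j\})\big]=\frac1{1-\theta}\,\mathbb E\sum_{j\notin A}\big[\Phi(A\cup\{j\})-\Phi(A)\big].\tag{9}$$

Write $X^{j\leftarrow x}$ for $X$ with coordinate $j$ replaced by $x$. Fix $A$ and $j\notin A$. Split the $n$ possible values of $X_j$ according to whether they occur among $(X_i)_{i\in A}$. This gives

$$n\Phi(A)=\sum_{i\in A}\mathbb Eh(X^{j\leftarrow X_i})+(n-|A|)\Phi(A\cup\{j\}).\tag{10}$$

Put $T_{ij}=\mathbb Eh(X^{j\leftarrow X_i})-\Phi(A)$, a number depending on $A$. By (10), $\Phi(A)-\Phi(A\cup\{j\})=\sum_{i\in A}T_{ij}/(n-|A|)$. Hence

$$|\varphi'(\theta)|\le\frac2{n(1-\theta)}\,\mathbb E\Big|\sum_{i\in A}\sum_{j\notin A}T_{ij}\Big|.\tag{11}$$

The set $A$ is fixed in the next two steps.

*Step 2: distribution over the cuts.* Let $A(j,t)$ be the part of $A$ lying on the same side of the cut $t$ as $j$. When $t$ separates $i\in A$ from $j\notin A$, put

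$$T^t_{ij}=T_{ij}+\frac1{n-|A(j,t)|}\sum_{i'\in A(j,t)}T_{i'j}.$$

The added term will provide the right centering in Step 3. For fixed $j$, we have

$$\sum_t\omega_{ij}^tT_{ij}^t=T_{ij}+\sum_{i'\in A}\Theta_{ii'}T_{i'j}$$

for a matrix $\Theta$ with entries in $[0,1/(n-m)]$. Its column sums are at most $1/3$. The Neumann series therefore gives a solution $(c_{ij})_{i\in A}$ of $(\mathrm{Id}+\Theta^{\top})c=(1,\dots,1)^\top$ with $|c_{ij}|\le3/2$. Setting $\gamma_{ij}^t=c_{ij}\omega_{ij}^t$, we obtain

$$\sum_{i\in A}\sum_{j\notin A}T_{ij}=\sum_{t=1}^{m-1}(L_t^++L_t^-).\tag{12}$$

Here $L_t^+$ is the sum of $\gamma^t_{ij}T^t_{ij}$ over $i\in A$, $j\notin A$ with $i\le t<j$, and $L_t^-$ is the same sum with $j\le t<i$.

*Step 3: the bound at one cut.* Fix $t$, and let

$$I=A\cap[t],\qquad J=\{t+1,\dots,m\}\setminus A,\qquad M_t=\max_{k\ge1}|J\cap(t,t+k]|/k.$$

If $J$ is empty, then $L_t^+=0$. Otherwise, condition on $\zeta=(X_i)_{i\in A,\,i>t}$. Let $\mu'$ be the uniform law on the set $\Omega$ of values absent from $\zeta$, so that $\mu'\le2\mu$.

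For $\xi\in[n]^t$ and $y\in[n]^J$, let $f_\xi(y)$ be the value of $h$ at the vector assembled from $\xi$, $\zeta$ and $y$. The array $(f_\xi(y))$ is a submatrix of $h$ at the cut $t$. So the class $\mathcal F=\{f_\xi\}$ satisfies the VC assumptions of Lemma 3.

Let $F=f_{(X_1,\dots,X_t)}$. Since $(X_j)_{j\in J}$ is uniform and independent of the other coordinates,

$$T_{ij}=\mathbb E\,b_{j,F}(X_i)\qquad\text{for all }i\in A,\ j\in J.$$

Since $\sum_xb_{j,F}(x)=0$, we also have

$$\mu'b_{j,F}=-\frac1{|\Omega|}\sum_{i'\in A,\,i'>t}b_{j,F}(X_{i'}).$$

Thus $T_{ij}^t=\mathbb E[b_{j,F}(X_i)-\mu'b_{j,F}]$ for $i\in I$ and $j\in J$. Defining $u_{i,f}$ by (4) with the matrix $\gamma^t$, we get

$$|L_t^+|\le\mathbb E\sup_{f\in\mathcal F}\Big|\sum_{i\in I}\big(u_{i,f}(X_i)-\mu'u_{i,f}\big)\Big|.$$

Given $\zeta$, the variables $(X_i)_{i\in I}$ are drawn without replacement from $\Omega$. By Lemma 2 and symmetrization, the right side is at most $4\,\mathbb E\sup_f|\sum_i\varepsilon_iu_{i,f}(X_i')|$, where the $X_i'$ are conditionally i.i.d. with law $\mu'$. By Lemma 1, the matrix $(\gamma^t_{ij}/(8\sqrt{M_t}))_{i\in I,j\in J}$ satisfies the assumptions of Lemma 3. Therefore

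$$|L_t^+|\le KV\sqrt{M_t}.\tag{13}$$

*Step 4: integration.* Let $A$ be random again. The averages $|J\cap(t,t+k]|/k$, for $k\le m-t$, form a reverse martingale with mean $1-\theta$. Hence $\mathbb P(M_t\ge\lambda)\le(1-\theta)/\lambda$, which gives $\mathbb E\sqrt{M_t}\le2\sqrt{1-\theta}$.

By (13), $\mathbb E|L_t^+|\le KV\sqrt{1-\theta}$. Reversing the order of the positions exchanges rows and columns, and gives the same bound for $L_t^-$. By (11) and (12),

$$|\varphi'(\theta)|\le\frac{KVm}{n\sqrt{1-\theta}}.$$

Integration over $(0,1)$ yields the result. □

**Proof of Theorem 2.** Again take $E=[n]$ and assume that $n\ge4m$. Keep the notation of Step 1 above. For distinct $i,j\in A$, put

$$D_{ij}(A)=\mathbb Eh\big((X^A)^{j\leftarrow X_i}\big)-\Phi(A),\qquad \bar D_{ij}=\mathbb E[D_{ij}(A)\mid i,j\in A].$$

These quantities are symmetric in $i$ and $j$. For $j\notin A$, identity (10) reads $\Phi(A)-\Phi(A\cup\{j\})=n^{-1}\sum_{i\in A}D_{ij}(A\cup\{j\})$. So (9) gives

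$$\varphi'(\theta)=-\frac{2\theta}n\sum_{i<j}\bar D_{ij}.\tag{14}$$

Give each position $k$ a pair $(X_k^+,X_k^-)$. The $2|A|$ values attached to $A$ are drawn without replacement, and the others independently and uniformly. Then $X=(X_k^{\varepsilon_k})_k$ has the law of $X^A$.

Fix a cut $t$, condition on all the pairs, and let $\rho$ be the random row $h(X_1,\dots,X_t,\cdot)$. Write $H(p,q)=\|\sqrt p-\sqrt q\|_2$ for the Hellinger distance.

For $i\le t$, let $p_{i,x}$ be the law of $\rho$ when $X_i$ is set to $x$, and put $\alpha_i=H^2(p_{i,X_i^+},p_{i,X_i^-})$. Since the Kullback–Leibler divergence dominates $H^2$, the number $\alpha_i$ is at most four times the mutual information of $\varepsilon_i$ and $\rho$. The signs are independent and $\rho$ has entropy at most $S\ln2$. Hence

$$\sum_{i\le t}\alpha_i\le3S.\tag{15}$$

For $j>t$ and a row $r$, put

$$\beta_j(r;x,y)=\tfrac12\,\mathbb E_\varepsilon\big[r(X_{>t}^{j\leftarrow x})-r(X_{>t}^{j\leftarrow y})\big],\qquad B_j=\mathbb E_\varepsilon\,\beta_j(\rho;X_j^+,X_j^-)^2.$$

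For each $r$, we have $\beta_j(r;X_j^+,X_j^-)=\mathbb E_\varepsilon[\varepsilon_jr(X_{>t})]$. Bessel's inequality therefore gives

$$\sum_{j>t}B_j\le1.\tag{16}$$

Now let $i\le t<j$ both belong to $A$, and write $(x,y,x',y')=(X_i^+,X_i^-,X_j^+,X_j^-)$. These four values are exchangeable given the other pairs. The maps $p_{i,\cdot}$ and $\beta_j$ depend only on those other pairs. Abbreviate $p_x=p_{i,x}$ and $\beta=\beta_j(\cdot;x,y)$.

Placing $(x,x)$ or $(y,y)$ at positions $(i,j)$ produces the law of $X^{j\leftarrow X_i}$. Placing $(x,y)$ or $(y,x)$ there produces the law of $X$. Consequently,

$$D_{ij}(A)=\mathbb E\sum_r\big(p_x(r)-p_y(r)\big)\beta(r).$$

By the Cauchy–Schwarz inequality, the inner sum is at most $H(p_x,p_y)(\|\beta\sqrt{p_x}\|_2+\|\beta\sqrt{p_y}\|_2)$ in absolute value. As $|\beta|\le1$, this is at most

$$H(p_x,p_y)\Big(\|\beta\sqrt{p_{x'}}\|_2+\|\beta\sqrt{p_{y'}}\|_2+H(p_x,p_{x'})+H(p_y,p_{y'})\Big).$$

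Condition on $i,j\in A$. By exchangeability, each squared Hellinger distance here has the same mean as $\alpha_i$, and each squared norm has the same mean as $B_j$.

We have $\mathbb E[B_j\mid i,j\in A]\le\mathbb EB_j/\theta^2$. The law of the first $t$ pairs does not depend on whether $j\in A$, so $\mathbb E[\alpha_i\mid i,j\in A]\le\mathbb E\alpha_i/\theta$. Thus, at every cut separating $i$ from $j$,

$$\theta|\bar D_{ij}|\le2\theta^{-1/2}\sqrt{\mathbb E\alpha_i\,\mathbb EB_j}+2\,\mathbb E\alpha_i.$$

Average this inequality over $t$ with the weights $\omega^t_{ij}$ and insert it in (14). At each cut, use (15), (16) and Lemma 1 with $M=1$. We obtain

$$|\varphi'(\theta)|\le\frac{4m}n\Big(5\sqrt{3S/\theta}+6S\Big).$$

The integral over $(0,1)$ is at most $100\,Sm/n$. □

**Proof of Theorem 3.** Let $r=\lfloor n/m\rfloor\ge n/(2m)$. Let $G_r$ be the empirical measure on $E^m$ of the first $r$ disjoint blocks of $m$ observations. As in Hoeffding (1963), $\tilde G$ is the average of $G_r$ over all orderings of the sample. For every convex nondecreasing $\Lambda$ and every class of bounded functions $g$, Jensen's inequality gives

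$$\mathbb E\Lambda\big(\sup_g|(\tilde G-G)(g)|\big)\le\mathbb E\Lambda\big(\sup_g|(G_r-G)(g)|\big).\tag{17}$$

By symmetrization, (F1) and (F2), $\mathbb E\sup_{\mathcal H}|G_r-G|\le K\sqrt{V/r}$. The bounded differences inequality and (17) then give, for $\lambda>0$,

$$\mathbb E\exp\big(\lambda\sup_{\mathcal H}|\tilde G-G|\big)\le\exp\big(K\lambda\sqrt{V/r}+\lambda^2/(8r)\big).$$

So $\sup_{\mathcal H}|\tilde G-G|\le K\sqrt{V/r}+\sqrt{x/(2r)}$ with probability at least $1-\exp(-x)$. Finally, Theorem 1 gives $\sup_{\mathcal H}|\hat G-\tilde G|\le\min(1,KVm/n)\le\sqrt{KVm/n}$. □

**Proof of Theorem 4.** Put $h_C(z_1,\dots,z_m)=\mathbf 1_C(z_1\cdots z_m)$. By stability, the rows of $h_C$ at a given cut are indicators of preimages of members of $\mathcal C$ under one product map. The same is true of the columns, and of the class $\{h_C:C\in\mathcal C\}$ itself. So Theorem 3 applies, and integrating its tail bound gives the upper bound.

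For the lower bound, let $v=\max(1,\lfloor V/2\rfloor)\ge V/3$. If $V\ge2$, choose $2v$ shattered points $x_k^\pm$, $k\le v$. If $V=1$, choose two points $x_1^\pm$ separated by a set of $\mathcal C$. Put

$$\kappa=\min\big(1,\sqrt{mv/(2n)}\big),\qquad\tau=1/(4m).$$

For $\sigma\in\{-1,1\}^v$, let $Q_\sigma$ give mass $(1\pm\kappa\sigma_k)/(2v)$ to $x_k^\pm$, and let $P_\sigma=(1-\tau)\delta_e+\tau Q_\sigma$. With $d_H$ the Hamming distance, $\|Q_\sigma-Q_{\sigma'}\|_{\mathcal C}\ge\kappa\,d_H(\sigma,\sigma')/v$. Moreover,

$$P_\sigma^{\star m}-P_{\sigma'}^{\star m}=\tau\sum_{k=0}^{m-1}P_\sigma^{\star k}\star(Q_\sigma-Q_{\sigma'})\star P_{\sigma'}^{\star(m-1-k)}.$$

The right side is $1/4$ times a mixture of the measures $\delta_a\star(Q_\sigma-Q_{\sigma'})\star\delta_b$. In this mixture, $(a,b)=(e,e)$ has weight at least $(1-\tau)^{m-1}\ge3/4$. By stability, translations do not increase $\|\cdot\|_{\mathcal C}$. Hence

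$$\|P_\sigma^{\star m}-P_{\sigma'}^{\star m}\|_{\mathcal C}\ge\frac14\Big(\frac34-\frac14\Big)\|Q_\sigma-Q_{\sigma'}\|_{\mathcal C}\ge\frac{\kappa\,d_H(\sigma,\sigma')}{8v}.$$

If $d_H(\sigma,\sigma')=1$, convexity gives $H^2(P_\sigma,P_{\sigma'})\le2\tau\kappa^2/v\le1/(4n)$. The two laws of the sample are then within $1/2$ in total variation. By Assouad's lemma (Tsybakov 2009, Theorem 2.12), every estimator $\hat\sigma$ satisfies $\max_\sigma\mathbb E_\sigma d_H(\hat\sigma,\sigma)\ge v/4$.

Given $\hat Q$, let $\hat\sigma$ minimize $\|\hat Q-P_\sigma^{\star m}\|_{\mathcal C}$. Then $\|\hat Q-P_\sigma^{\star m}\|_{\mathcal C}\ge\kappa\,d_H(\hat\sigma,\sigma)/(16v)$. So the maximal risk of $\hat Q$ is at least $\kappa/64$. □

**Proof of Theorem 5.** By Theorem 1, $\sqrt{n/m}\sup_{\mathcal H}|\hat G-\tilde G|\le KV\sqrt{m/n}\to0$. It is therefore enough to treat $\tilde G$.

By the Cauchy–Schwarz and Bessel inequalities, every bounded $g$ satisfies

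$$P\psi_g^2\le\operatorname{Var}g(Z_1,\dots,Z_m).\tag{18}$$

Apply the Hoeffding decomposition to the symmetrization of $h$. The variance of its part of order $k$ is multiplied by $\binom mk/\binom nk\le(m/n)^k$ when we pass to the U-statistic. Hence

$$\mathbb E\Big(\sqrt{n/m}\,(\tilde G-G)(h)-n^{-1/2}\sum_{i=1}^n\psi_h(Z_i)\Big)^2\le\frac m{4n}.$$

The terms $n^{-1/2}\psi_h(Z_i)$ are centered and bounded by $\sqrt{m/n}\to0$. Apply Lindeberg's theorem along subsequences on which the covariance matrices converge. This proves the assertion for subfamilies of $\mathcal H$ of bounded size.

Now fix $\delta\in(0,1)$. By (F1), $\mathcal H$ has a $\delta$-net for the distance $G(|h-h'|)$ whose size is bounded in $n$. The local maximal inequality for VC classes (Giné and Guillou 2001, Proposition 2.1) gives

$$\mathbb E\sup_{G(|h-h'|)\le\delta}\sqrt r\,|(G_r-G)(h-h')|\le K\Big(\sqrt{V\delta\ln(2/\delta)}+\frac{V\ln(2/\delta)}{\sqrt r}\Big).$$

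By (17), the same bound holds for $\sqrt{n/m}\,(\tilde G-G)$. By (18), (F1) and Dudley's entropy bound, the corresponding oscillation of $\mathbb B_n$ has mean at most $K\sqrt{V\delta\ln(2/\delta)}$. Approximate both processes by their values on the net, let $n\to\infty$, and then let $\delta\to0$. □

**Proof of Proposition 1.** A row of $h_u$ at the cut $t$ is zero if a constraint has already failed. Otherwise it depends only on $R_t$, and is nondecreasing in $R_t$. The rows are therefore nested, which forces the columns to be nested too. So $h_u$ has cut dimension at most $1$. Also, $h_u=\mathbf 1\{T\le u\}$ for a statistic $T$ with values in $[-\infty,\infty]$.

(i) Let $\tilde\Delta=\sup_u|(\tilde G-G)(h_u)|$. The inequality of Massart (1990) states that $\mathbb P(\sup_u|(G_r-G)(h_u)|>x)\le2\exp(-2rx^2)$. With (17), it gives $\mathbb E(r\tilde\Delta^2-a)_+\le\exp(-2a)$ for $a\ge0$. Markov's inequality with $a=rx^2-1/2$ yields

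$$\mathbb P(\tilde\Delta>x)\le2\exp(1-2rx^2).\tag{19}$$

If $rx^2<1/2$, this bound is trivial. It remains to apply Theorem 1.

(ii) Apply (18) to linear combinations of the $h_u$. It shows that the covariance of $\mathbb B_n$ is dominated, as a quadratic form, by that of a Brownian bridge at the times $G(h_u)$. By Anderson's inequality, $\sup_u|\mathbb B_n(h_u)|$ is stochastically smaller than the largest absolute value of the bridge. The latter has the Kolmogorov law, which is continuous, so Theorem 5 gives the claim.

(iii) By translation, assume that $0$ is a median of $P$. Choose $L>0$ such that $m\,\mathbb E\min(Z_1^2/L^2,1)=1/4$. Put

$$Y=Z_2+\dots+Z_m,\qquad a=(m-1)\,\mathbb E(Z_1\mathbf 1\{|Z_1|\le L\}).$$

Truncation and Chebyshev's inequality give $\mathbb P(|Y-a|\le L)\ge3/4$. Hence the nonincreasing function

$$w(z)=\frac1{4L}\int_{a-2L}^{a+2L}\mathbb P(Y+z\le u)\,du$$

satisfies $|w(z)-w(0)|\ge\frac3{16}\min(|z|/L,1)$.

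Since $w(0)$ is a median of $w(Z_1)$, we have $\mathbb E(w(Z_1)-w(0))^2\le2\operatorname{Var}w(Z_1)$. Thus $m\operatorname{Var}w(Z_1)\ge9/2048$. The function $\sqrt m\,(w-Pw)$ is an average of the $\psi_{h_u}$, so $P\psi_{h_u}^2\ge9/2048$ for some $u$. By Theorem 5, the lower limit is at least $\sqrt{2/\pi}\,\sqrt{9/2048}>1/20$. □

**Proof of Proposition 2.** If $q$ has degree at most $D$, so does $z\mapsto q(azb)$. Hence $\mathcal C_D$ is stable. The positivity sets of a $k$-dimensional vector space of functions form a class of VC dimension $k$ (Dudley 1978). This gives the first assertion.

For the second, note that $|ab|_F^2-u^2=\operatorname{tr}(a^\top a\,bb^\top)-u^2$. As a function of $b$, this lies in a fixed vector space of dimension at most $d^2+1$, and likewise as a function of $a$. So $\mathbf 1\{|z_1\cdots z_m|_F\le u\}$ has cut dimension at most $d^2+1$. The proof of (19) applies to any real statistic. Combining (19) with Theorem 1 gives the bound. □

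## References

Bar-Yossef, Z., Jayram, T.S., Kumar, R. and Sivakumar, D. (2004). An information statistics approach to data stream and communication complexity. *J. Comput. System Sci.*, 68, 702–732.

Bickel, P.J., Götze, F. and van Zwet, W.R. (1997). Resampling fewer than $n$ observations: gains, losses, and remedies for losses. *Statist. Sinica*, 7, 1–31.

Boucheron, S., Lugosi, G. and Massart, P. (2013). *Concentration Inequalities*. Oxford University Press.

Chesneau, C., Comte, F. and Navarro, F. (2013). Fast nonparametric estimation for convolutions of densities. *Canad. J. Statist.*, 41, 617–636.

Chesneau, C. and Navarro, F. On the mean integrated squared error of a plug-in estimator for convolutions. Preprint.

Diaconis, P. and Freedman, D. (1980). Finite exchangeable sequences. *Ann. Probab.*, 8, 745–764.

Dinur, I. (2020). On the streaming indistinguishability of a random permutation and a random function. *Advances in Cryptology – EUROCRYPT 2020*, Springer.

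Dudley, R.M. (1978). Central limit theorems for empirical measures. *Ann. Probab.*, 6, 899–929.

Freedman, D. (1977). A remark on the difference between sampling with and without replacement. *J. Amer. Statist. Assoc.*, 72, 681.

Frees, E. (1994). Estimating densities of functions of observations. *J. Amer. Statist. Assoc.*, 89, 517–525.

Giné, E. and Guillou, A. (2001). On consistency of kernel density estimators for randomly censored data: rates holding uniformly over adaptive intervals. *Ann. Inst. H. Poincaré Probab. Statist.*, 37, 503–522.

Giné, E. and Mason, D.M. (2007). On local U-statistic processes and the estimation of densities of functions of several sample variables. *Ann. Statist.*, 35, 1105–1145.

Götze, F. and Zaitsev, A.Yu. (2018). Estimates for the closeness of convolutions of probability distributions on convex polyhedra. arXiv:1812.07473.

Haussler, D. (1995). Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik–Chervonenkis dimension. *J. Combin. Theory Ser. A*, 69, 217–232.

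Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.*, 58, 13–30.

Jaeger, J. and Tessaro, S. (2019). Tight time-memory trade-offs for symmetric encryption. *Advances in Cryptology – EUROCRYPT 2019*, Springer.

Kremer, I., Nisan, N. and Ron, D. (1999). On randomized one-round communication complexity. *Comput. Complexity*, 8, 21–49.

Lauer, A. (2017). *Nonparametric estimation of risk measures of collective risks*. Dissertation, Universität des Saarlandes.

Massart, P. (1990). The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. *Ann. Probab.*, 18, 1269–1283.

Ossiander, M. (1987). A central limit theorem under metric entropy with $L_2$ bracketing. *Ann. Probab.*, 15, 897–919.

Pitts, S.M. (1994). Nonparametric estimation of compound distributions with applications in insurance. *Ann. Inst. Statist. Math.*, 46, 537–555.

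Politis, D.N. and Romano, J.P. (1994). Large sample confidence regions based on subsamples under minimal assumptions. *Ann. Statist.*, 22, 2031–2050.

Saavedra, A. and Cao, R. (2000). On the estimation of the marginal density of a moving average process. *Canad. J. Statist.*, 28, 799–815.

Schick, A. and Wefelmeyer, W. (2004). Root $n$ consistent density estimators for sums of independent random variables. *J. Nonparametr. Statist.*, 16, 925–935.

Tsybakov, A.B. (2009). *Introduction to Nonparametric Estimation*. Springer.

Zaitsev, A.Yu. (1989). Multivariate version of the second Kolmogorov's uniform limit theorem. *Theory Probab. Appl.*, 34, 108–128.
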